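# The One-sided Secrecy Capacity of the Binary Multiplying Channel with a Public Output: Bounds Within 0.008 Bit and a Strict Gain from Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users send one bit each, and both users and an eavesdropper observe the product. Only the message of user 1 is confidential. We ask how much feedback is worth on this channel, where the eavesdropper hears all of it. First, the one-sided secrecy capacity with feedback is shown to lie between $1-1/\sqrt2=0.2928\ldots$ and $0.3$ bit per channel use. Earlier results give the interval from $0.25$ to $0.415\ldots$. Second, no code without feedback exceeds $0.29$, so feedback strictly increases the secrecy capacity. Finally, this channel has the smallest positive one-sided secrecy capacity with feedback among all finite deterministic two-way channels whose single output is seen by all three parties. The exact capacities remain undetermined.

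**Index Terms:** two-way wiretap channel, binary multiplying channel, one-sided secrecy, feedback, outer bound.

## I. Introduction

### A. Feedback in two-way wiretap channels

Wyner introduced the wiretap channel [2], and Maurer showed that public feedback can increase its secrecy capacity [3]. Tekin and Yener studied the two-way version [4]. He and Yener [5] and El Gamal *et al.* [6] used past outputs to enlarge its achievable regions.

Qi, Chen, Vinck and Tang [1] considered *one-sided* secrecy, in which only one of the two messages is protected. In their examples, all three parties see the same output. For the binary multiplying channel (BMC), they compare an inner bound with feedback to one without it, and their outer bound is far from both. This comparison does not show how large the capacity is, or whether feedback changes it.

Hayashi and Chen [7] recently derived inner bounds under strong one-sided secrecy. They also proved a strict feedback gain for a different family of channels, with noiseless links between the users. Gohari and Kramer [8] gave a general converse based on dependence balance.

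### B. The binary multiplying channel

The BMC appears in Shannon's paper on two-way channels [9], together with a variable-length code due to Hagelbarger. Without secrecy, Zhang, Berger and Schalkwijk [10] and Hekstra and Willems [11] improved Shannon's outer bound. Gonzalez-Garrido [12] recently evaluated the bound of [10] with dual certificates and placed the equal-rate capacity between $0.6311$ and $0.6391$.

The BMC also models the wired-AND bus of controller area networks. In the key agreement scheme of Mueller and Lothspeich [13] (see also [14]), each user sends a random bit and then its complement. This gives $1/4$ secret bit per use. To our knowledge, that is the best published secrecy rate for the BMC. The best upper bound we know is $\log(4/3)=0.415\ldots$, obtained by specializing [8].

### C. Contributions and organization

Let $C_s$ and $C_s^0$ be the one-sided secrecy capacities with and without feedback. For the BMC with a public output, we prove

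$$\tfrac14\le C_s^0\le 0.29<1-\tfrac1{\sqrt2}\le C_s\le 0.3. \tag{1}$$

The lower bound on $C_s$ comes from a secrecy analysis of Hagelbarger's code. The main contributions are the two converses, which hold for arbitrary stochastic encoders. The bound on $C_s$ adapts the auxiliary variables of [10] to secrecy. The bound on $C_s^0$ also uses the parallel channel of [11] and the independence of the inputs. Each is reduced analytically to a short table of numerical inequalities.

Section II gives the model, Section III the results, and Section IV a numerical comparison. The longer proofs are in the appendices.

## II. System Model

Logarithms are to base 2, and $h$ is the binary entropy function. A *common-output* two-way wiretap channel is a memoryless channel $p(z|x_1,x_2)$ on finite alphabets whose output is seen by both users and the eavesdropper. The BMC has $X_1,X_2\in\{0,1\}$ and $Z=X_1X_2$.

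A code of length $n$ consists of the following.

- User $k$ holds $V_k=(M_k,\Omega_k)$, a uniform message and discrete private randomness. These four variables are independent.
- At time $i$, user $k$ sends $X_{k,i}=f_{k,i}(V_k,Z^{i-1})$. The code is *without feedback* if $X_k^n$ depends only on $V_k$.
- User $k$ estimates the other message from $(V_k,Z^n)$.

Here $n$ counts all channel uses, so the multi-block codes of [1] are included.

**Definition 1.** A pair $(R_{1s},R_2)$ is *achievable* if there are codes with vanishing error probability, asymptotic message rates at least $R_{1s}$ and $R_2$, and $I(M_1;Z^n)=o(n)$. The capacity $C_s$ is the supremum of $R_{1s}$ over achievable pairs. The capacity $C_s^0$ is the same supremum for codes without feedback.

**Remark 1.** Our codes satisfy $I(M_1;Z^n)\to0$. All results therefore hold under strong secrecy as well.

## III. Main Results

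### A. Achievable rates

**Theorem 1.** For the BMC and every $p\in(0,1)$, the pair

$$(R_{1s},R_2)=\left(\frac{2p(1-p)}{2-p^2},\ \frac{h(p)}{2-p^2}\right)$$

is achievable. At $p=2-\sqrt2$ it equals $(1-1/\sqrt2,\ 0.5906\ldots)$. Without feedback, $(1/4,1/2)$ is achievable.

*Proof:* See Appendix A. ∎

The signalling is Hagelbarger's and proceeds in rounds.

- Each user sends one bit. If the output is 1, the round ends.
- Otherwise each user sends the complement of that bit.
- The outputs are $1$ if both bits are 1, $01$ if both are 0, and $00$ if they differ.

Each user learns the other's bit. After $00$, the eavesdropper does not know who held the 1.

### B. An outer bound with feedback

For $\mu\in[0,1]$ and a law $p(a_1,a_2)p(x_1|a_1)p(x_2|a_2)p(z|x_1,x_2)$ on finite alphabets, define

$$\begin{aligned}J_\mu={}&(1-\mu)\big[I(X_1;Z|X_2,A_2)+I(X_2;Z|X_1,A_1)\big]\\&+\mu\big[H(X_1|A_1)+H(X_2|A_2)\big]-I(X_1,X_2;Z).\end{aligned}\tag{2}$$

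**Lemma 1.** For the BMC, every such law satisfies $J_{0.098}\le0.3$.

*Proof:* See Appendix B. ∎

**Theorem 2.** For every common-output channel and every $\mu\in[0,1]$, we have $C_s\le\sup J_\mu$. In particular, $C_s\le0.3$ for the BMC.

*Proof:* See Appendix C. ∎

Thus, for every open rate $R_2\le0.59$, the best confidential rate on the BMC lies in $[1-1/\sqrt2,\,0.3]$.

**Corollary 1.** For the BMC with feedback, the following also lie in $[1-1/\sqrt2,\,0.3]$:

1. the sum capacity under joint secrecy, $I(M_1,M_2;Z^n)=o(n)$;
2. the secret-key capacity, with or without free public discussion.

*Proof:* See Appendix C. ∎

**Corollary 2.** Let $Z=g(X_1,X_2)$ be a deterministic common-output channel. If every level set of $g$ is a product set, then $C_s=0$. Otherwise $C_s$ is at least that of the BMC.

*Proof:* In the first case, $V_1$ and $V_2$ remain independent given $Z^n$. Fano's inequality then gives $C_s=0$, as in (9) below.

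Otherwise, there are inputs with $g(x,y)=g(x',y')=z\ne g(x,y')$. If also $g(x',y)=z$, these inputs form a BMC. If not, label $x,y'$ as 0 and $x',y$ as 1. The output is then $z$ exactly when the two bits differ. One channel use therefore replaces a whole round of Appendix A and reveals no more to the eavesdropper. With $p=1/2$, the confidential rate is $1/2>0.3$. ∎

### C. An outer bound without feedback

For an input law of the BMC, let $a,b,c,d$ be the probabilities of $(1,0),(0,1),(1,1),(0,0)$. Put $m_k=\Pr\{X_k=1\}$, $m=(m_1+m_2)/2$, and

$$F=H(Z|X_1)+H(Z|X_2)-H(Z).$$

**Lemma 2.** Every code for the BMC satisfies $I(V_1;V_2|Z^n)\le\sum_{i=1}^n\mathbb E[2\sqrt{cd}]$, where $c,d$ refer to the $i$th input law given $Z^{i-1}$.

**Lemma 3.** Every input law can be replaced by one with $a=b$, the same $m$, and the same $\operatorname{Cov}(X_1,X_2)$, without decreasing $c$, $d$ or $F$.

*Proof of Lemmas 2 and 3:* See Appendix D. ∎

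**Theorem 3.** For the BMC, $C_s^0\le0.29$. Consequently $C_s^0<C_s$.

*Proof:* See Appendix E. ∎

The idea is that high rates need inputs that are negatively correlated given the past outputs. Without feedback, the inputs are unconditionally independent. Histories with negative correlation must then be balanced by less productive ones.

## IV. Numerical Examples

### A. Comparison with earlier bounds

| Bound on $C_s$ for the BMC | Bits per use |
|---|---|
| Inner bounds of [1], [7] | at most about 0.234 |
| Bit followed by complement [13] | 0.25 |
| **Theorem 1** | **0.2928…** |
| **Theorem 2** | **0.3** |
| Outer bound of [8] | 0.415… |

The inner bounds of [1], [7] use independent codeword symbols $U_1,U_2$ followed by prefix channels. Their confidential rate is at most

$$I(U_1;Z|X_2)+I(U_2;Z|X_1)-I(U_1,U_2;Z)=I(U_1;X_2|Z)+I(U_2;X_1|U_1,Z).$$

This is at most $I(X_1;X_2|Z)$, whose maximum over independent inputs is numerically $0.234$.

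With $Z$ as the auxiliary receiver, the bound of [8] is $\max F=\log(4/3)$. Other auxiliary receivers do not lower it. They replace the term $I(X_1;X_2|Z)$ by an upper bound on a source-model key rate that equals this term [8, (31), (34)].

### B. The remaining gap

The proof of Theorem 2 tracks the users' mutual information and the sum of their uncertainties about each other's inputs. At $p=2-\sqrt2$, the first transmission of a round adds $0.219$ bit to the former and $0.811$ bit to the latter. The second, when made, adds $0.406$ bit of mutual information and removes $1.234$ bits of uncertainty. With weight $\mu=0.098$ on uncertainty, the two transmissions score $0.298$ and $0.285$. Lemma 1 says that no transmission scores more than $0.3$.

No choice of $\mu$ closes the gap, as two examples show.

- Constant $A_k$ and independent $\mathrm{Bern}(0.6)$ inputs give $J_\mu>0.297$ for $\mu\ge0.096$.
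- Let $(A_1,A_2)$ equal $(1,1),(1,0),(0,1)$ with probabilities $0.32,0.34,0.34$. Let $X_k=A_kN_k$ with independent $N_k\sim\mathrm{Bern}(0.95)$. Then $J_\mu>0.297$ for $\mu\le0.096$.

Whether $C_s=1-1/\sqrt2$ remains open.

## Appendix A: Proof of Theorem 1

*Codebook.* Use $N$ rounds, and let $\mathcal T$ be the set of binary words of length $N$ and weight $\lfloor pN\rfloor$. First let the users' words $B_1,B_2$ be independent and uniform on $\mathcal T$. Let $O$ record the outcome of every round.

If the words differ in $2D$ positions, then $B_1$ is uniform on $\binom{2D}{D}$ words given $O$. The number of common ones is hypergeometric. For fixed small $\delta>0$, it is within $\delta N$ of $p^2N$ except with exponentially small probability. In that case

$$\tbinom{2D}{D}\ge2^{N(2p(1-p)-2\delta)-o(N)}.$$

By the leftover hash lemma [15], a uniformly random function into $L$ values maps a uniform variable on $K$ points to within expected total variation $\frac12\sqrt{L/K}$ of uniform. Take $L=\lfloor2^{N(2p(1-p)-3\delta)}\rfloor$. Then there is a fixed function $g$ such that $(g(B_1),O)$ is exponentially close to a pair whose first entry is uniform and independent of $O$.

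*Encoding.* User 2's message is $B_2$. User 1 draws $B_1$ uniformly from $g^{-1}(M_1)$, or arbitrarily if this set is empty. The law of $(M_1,B_1,B_2)$ is then exponentially close to the law of $(g(B_1),B_1,B_2)$ above. Run the rounds for $n=\lceil(2-p^2+\delta)N\rceil$ uses, truncating or padding with zeros.

*Reliability and leakage.* The rounds need $2N$ uses minus the number of common ones. They therefore finish except with exponentially small probability, and each user then knows both words.

The output $Z^n$ is a function of $O$. Since $\log L=O(N)$, continuity of entropy gives $I(M_1;Z^n)\le I(M_1;O)\to0$. Letting $\delta\to0$ proves the first claim.

Without feedback, always send the complement. Then $n=2N$, and $p=1/2$ gives $(1/4,1/2)$. ∎

## Appendix B: Proof of Lemma 1

### A. Reduction to ten input probabilities

Let $U=\Pr\{X_1=1|A_1\}$, $U'=\Pr\{X_2=1|A_2\}$, and $c=\mathbb E[UU']$. Then $H(Z)=h(c)$ and $H(X_1|A_1)=\mathbb E h(U)$. By concavity,

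$$H(Z|X_1,A_1)=\mathbb E\big[U\,h(\mathbb E[U'|A_1])\big]\le\mathbb E\big[U\,h(\mathbb E[U'|U])\big].$$

The same holds with the users exchanged. Swap $U$ and $U'$ with probability $1/2$. Using concavity again, the resulting exchangeable pair satisfies

$$J_{0.098}\le\mathbb E\big[0.196\,h(U)+1.804\,U\,h(\mathbb E[U'|U])\big]-h(c).$$

**Table I.** Nodes and coefficients. For $u\ge0.35$, set $a_u=1+ub_u$.

| $u$ | 0 | .05 | .2 | .35 | .5 | .6 | .7 | .82 | .92 | 1 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\bar h_u$ | .025 | .32 | .772 | .954 | 1.015 | .974 | .897 | .702 | .415 | .075 |
| $b_u$ | .02 | .42 | .9 | 1.235 | 1.235 | 1.235 | 1.235 | 1.17 | 1.085 | 1 |
| $a_u$ | .02 | .4424 | 1.012 | | | | | | | |

The linear interpolation of $\bar h$ lies above $h$. Indeed, on the nine successive intervals it lies above the tangents to $h$ at

$$0.017,\ 0.11,\ 0.3,\ 0.43,\ 0.57,\ 0.63,\ 0.75,\ 0.88,\ 0.95,$$

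as one checks at the endpoints.

Round $U$ and $U'$ independently to adjacent nodes, preserving their conditional means. This preserves $c$ and exchangeability. It does not decrease $\mathbb E[U h(\mathbb E[U'|U])]$: the term is unchanged if we also condition on the unrounded $U$, and dropping that conditioning can only increase it.

From now on, $U,U'$ are the rounded variables and $W=\mathbb E[U'|U]$. We have $\mathbb E[U-W]=0$ and $\mathbb E[UW]=c$. Hence

$$J_{0.098}\le\mathbb E f_U(W)-h(c),\qquad f_u(w)=0.196\,\bar h_u+1.804\,u\,h(w)+0.005(u-w).\tag{3}$$

### B. A pointwise inequality

Define $S_u(w)=a_u-b_uw$ and $T_u(w)=1+0.8(u-w)$. For all nodes $u,v$,

$$S_u(v)+S_v(u)\le2.\tag{4}$$

For $u,v\ge0.35$, the left side is $2+(u-v)(b_u-b_v)$, and $b$ is nonincreasing on these nodes. For $u,v\le0.2$, it is at most $1.664$. For $u\le0.2<v$, inequality (4) reads $a_u-b_uv\le1-(v-u)b_v$, which follows by substitution from Table I.

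Since $S_u$ is affine, exchangeability and (4) give $\mathbb ES_U(W)=\mathbb ES_U(U')\le1$. Also $\mathbb ET_U(W)=1$.

For $t\in(0,1)$, put $\Lambda_t=0.3-\log(1-t)$, $\theta_t=\log\frac{1-t}{t}$, and $\lambda=\Lambda_{1/3}$. We claim that, for every node $u$ and every $w\in[0,1]$,

$$f_u(w)\le\theta_t\,uw+\begin{cases}\Lambda_tS_u(w),&t\le1/3,\\ \lambda S_u(w)+(\Lambda_t-\lambda)T_u(w),&t\ge1/3.\end{cases}\tag{5}$$

Taking expectations gives $\mathbb Ef_U(W)\le\Lambda_t+\theta_tc$. As $t\to c$, the right side tends to $0.3+h(c)$. By (3), it remains to prove (5).

### C. Verification of (5)

For $u=0$, we have $f_0(w)=0.0049-0.005w\le0.3\,S_0(w)$, which suffices. Fix a node $u>0$ and drop the subscript.

The derivative in $t$ of $\Lambda_tS+\theta_tuw$ has the sign of $tS-uw$, and likewise with $T$ in place of $S$. Minimizing the right side of (5) over $t$ therefore leaves three conditions:

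$$f(w)-uw-\lambda S\le0\quad\text{on }[0,1],\tag{6}$$

$$D^-(w):=f(w)-S\big[0.3+h(uw/S)\big]\le0\quad\text{on }[0,w^-],\tag{7}$$

$$D^+(w):=f(w)-\lambda(S-T)-T\big[0.3+h(uw/T)\big]\le0\quad\text{on }[w^+,1].\tag{8}$$

Here $w^-=a/(3u+b)$ and $w^+=(1+0.8u)/(3u+0.8)$. Condition (8) is empty for $u=0.05$.

The maximum of the left side of (6) is

$$N_u=0.196\,\bar h_u+0.005u-\lambda a+1.804\,u\log\!\left(1+2^{(\lambda b-u-0.005)/(1.804u)}\right).$$

For (7) and (8) we use tangents. With $t=uw/S$ and $t=uw/T$, respectively,

$$\begin{aligned}(D^-)'&=1.804\,u\,h'(w)-0.005+b\Lambda_t-u\theta_t,\\(D^+)'&=1.804\,u\,h'(w)-0.005+\lambda(b-0.8)+0.8\Lambda_t-u\theta_t.\end{aligned}$$

Let $\ell^\pm$ be the tangent to $D^\pm$ at the point $w_0^\pm$ of Table II.

**Table II.** The columns $N_u$, $\ell^-(w^-)$ and $\ell^+(w^+)$ give upper bounds in units of $10^{-4}$. Slopes are rounded.

| $u$ | $N_u$ | $w_0^-$ | slope | $\ell^-(w^-)$ | $w_0^+$ | slope | $\ell^+(w^+)$ |
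|---|---|---|---|---|---|---|---|
| .05 | −9 | .4 | .036 | −230 | | | |
| .2 | −68 | .4 | .078 | −230 | .83 | −.230 | −140 |
| .35 | −56 | .4 | .144 | −190 | .7 | −.006 | −55 |
| .5 | −10 | .5 | .086 | −25 | .62 | −.002 | −10 |
| .6 | −14 | .55 | .026 | −14 | .605 | −.004 | −6 |
| .7 | −36 | .5 | .002 | −22 | .6 | −.007 | −8 |
| .82 | −52 | .46 | .004 | −5 | .57 | −.001 | −20 |
| .92 | −50 | .45 | .010 | −4 | .55 | −.013 | −11 |
| 1 | −55 | .45 | .023 | −26 | .53 | −.014 | −20 |

Thus (6) holds. Moreover, $\ell^-<0$ on $[0,w^-]$ and $\ell^+<0$ on $[w^+,1]$.

*Condition (7).* Differentiating again shows that $-(D^-)''$ has the sign of

$$q(w)=1.804\,S(S-uw)-a^2(1-w).$$

This convex quadratic is positive at 0. It is nonpositive at $a/(b+u)\in[w^-,1]$, since $a\le b+u$ at every positive node. So on $[0,w^-]$, the function $D^-$ is concave and then possibly convex.

Substitution gives $q(w_0^-)>0$ in every row. Hence $D^-\le\ell^-<0$ on the concave part. On the convex part, $D^-$ is bounded by its endpoint values, and $D^-(w^-)\le N_u<0$. This proves (7).

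*Condition (8).* In the same way, $-(D^+)''$ has the sign of

$$1.804(1-xw)(1-yw)-(1-w),$$

where $x=0.8/(1+0.8u)\in[4/9,4/5]$ and $y=5/4-9x/16$. This expression is concave in $x$, so it suffices to check that it is nonnegative at both endpoints.

At $x=4/9$, we have $y=1$ and $1.804\cdot5/9>1$. At $x=y=4/5$, use $(1-0.8w)^2\ge0.64(1-w)$. Hence $D^+$ is concave, and $D^+\le\ell^+<0$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

Fix a code and a time $i\le n+1$, and put $A_k=X_k^{i-1}$. Given $Z^{i-1}$, the law of $(V_1,V_2,A_1,A_2)$ is a product of a function of $(V_1,A_1)$, a function of $(V_2,A_2)$, and a channel factor depending on $(A_1,A_2)$. Therefore

$$V_1-A_1-A_2-V_2$$

is a Markov chain given $Z^{i-1}$. In particular, for $i\le n$, the conditional law of $(A_1,A_2,X_{1,i},X_{2,i},Z_i)$ has the form required in (2).

Secrecy, Fano's inequality and this chain at $i=n+1$ give

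$$nR_{1s}-o(n)\le I(M_1;V_2|Z^n)\le I(V_1;V_2|Z^n)\le I(X_1^n;X_2^n|Z^n).\tag{9}$$

Define

$$\Phi_i=I(X_1^i;X_2^i|Z^i)+\mu\big[H(X_1^i|X_2^i,Z^i)+H(X_2^i|X_1^i,Z^i)\big].$$

Condition on $Z^{i-1}$, omit the time index, and pass from $\Phi_{i-1}$ to $\Phi_i$ in two steps.

1. Append the new inputs. By the Markov chain, the mutual information is unchanged. The two conditional entropies increase by $H(X_1|A_1)$ and $H(X_2|A_2)$.
2. Condition on the new output. The two entropies decrease by $I(X_1;Z|X_2,A_2)$ and $I(X_2;Z|X_1,A_1)$. The mutual information changes by the sum of these two terms minus $I(X_1,X_2;Z)$.

Thus $\Phi_i-\Phi_{i-1}=\mathbb E J_\mu$, with the expectation taken over $Z^{i-1}$. Since $\Phi_0=0$, (9) yields

$$nR_{1s}-o(n)\le\Phi_n=\sum_{i=1}^n\mathbb EJ_\mu.\tag{10}$$

Together with Lemma 1, this proves Theorem 2.

For Corollary 1, include all public messages in the conditioning. The factorization above persists. A public message from user 1 is conditionally independent of $A_2$ given $A_1$ and the public past, so it increases none of the three terms of $\Phi$. The same holds for user 2.

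A secret key obeys (9) in place of $M_1$, so its rate is at most $0.3$. Under joint secrecy, $(M_1,M_2)$ is itself such a key. Both lower bounds follow from Theorem 1, with $B_2$ treated as private randomness. ∎

## Appendix D: Proofs of Lemmas 2 and 3

### A. Lemma 2

We use the adaptive parallel channel of [11]. Let $\Gamma_i$ be $0$, $1$ or $2$ when the inputs are $(1,1)$, $(0,1)$ or $(1,0)$, respectively. For $(0,0)$, let $\Gamma_i=1$ with probability $\tau$ and $\Gamma_i=2$ otherwise, where $\tau$ depends on $\Gamma^{i-1}$.

Each of the three likelihoods is a function of $x_1$ times a function of $x_2$, and $\Gamma_i$ determines $Z_i$. Hence $V_1$ and $V_2$ are independent given $\Gamma^i$, for every $i$. The input probabilities $a',b',c',d'$ given $\Gamma^{i-1}$ thus satisfy $a'b'=c'd'$.

Choose $\tau=b'/(a'+b')$, or arbitrarily if $a'+b'=0$. Given $\Gamma^{i-1}$, the standard bound $h(\tau)\le2\sqrt{\tau(1-\tau)}$ yields

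$$I(X_{1,i},X_{2,i};\Gamma_i|Z_i)=(1-c'-d')h(\tau)\le2\sqrt{a'b'}=2\sqrt{c'd'}.$$

It follows that

$$\begin{aligned}I(V_1;V_2|Z^n)&\le I(V_1,V_2;\Gamma^n|Z^n)=I(V_1,V_2;\Gamma^n)-H(Z^n)\\&\le\sum_i\big[I(X_{1,i},X_{2,i};\Gamma_i|\Gamma^{i-1})-H(Z_i|\Gamma^{i-1})\big]\le\sum_i\mathbb E\big[2\sqrt{c'd'}\big].\end{aligned}$$

Since $\sqrt{cd}$ is concave, conditioning only on $Z^{i-1}$ gives the lemma. ∎

### B. Lemma 3

Assume $x=a-b>0$, and decrease $x$ to zero with $m$ and the covariance fixed. Then $c=\operatorname{Cov}(X_1,X_2)+m^2-x^2/4$. Along this path $b$, $c$ and $d$ increase, and $a=b+x$, so the law remains valid.

In the interior of the path, put $y=c/(m_1b)$. Differentiation gives

$$2\frac{dF}{dx}=\log\frac{m_1b}{m_2a}+x\log\frac{c(1-c)}{ab}=-\log(1+xy)+x\log\!\left[y\left(1+\frac{c(1-m_1)}a\right)\right].$$

It suffices to show that $(1+xy)^{1/x}\ge y\,(1+c(1-m_1)/a)$.

*Case $x\le1/2$.* The left side is at least $(1+y/2)^2$. Since $c/a\le c/b=ym_1$, the right side is at most $y+y^2/4$.

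*Case $x>1/2$.* The weighted arithmetic–geometric mean inequality gives $1+xy\ge(1-x)^{-(1-x)}y^x$. Hence the left side is at least $ye^{1-x}\ge y(2-x)$. Since $c+(1-m_1)=1-a$ and $a\ge x$,

$$\frac{c(1-m_1)}a\le\frac{(1-x)^2}{4x}\le1-x.$$

Thus $dF/dx\le0$ in both cases. ∎

## Appendix E: Proof of Theorem 3

### A. The constraint imposed by the absence of feedback

Fix a time $i$, and evaluate all input quantities given $Z^{i-1}$. Put

$$G=\operatorname{Cov}(X_1,X_2)+(m-2/3)^2.$$

Without feedback, the inputs are unconditionally independent. The law of total covariance gives

$$\mathbb E[\operatorname{Cov}(X_1,X_2)]=-\operatorname{Cov}(m_1,m_2)\ge-\operatorname{Var}(m).$$

Hence $\mathbb EG\ge0$.

Note that $J_0\le F$. Combine (10) at $\mu=0$, (10) at $\mu=0.098$, and Lemma 2 with (9), using weights $0.43$, $0.5$ and $0.07$. This gives $nR_{1s}-o(n)\le\sum_i\mathbb EL$, where

$$L=0.43F+0.5J_{0.098}+0.14\sqrt{cd}+0.63G.$$

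We show that $L\le0.29$ for every law.

### B. Reduction to one variable

Since $H(X_1|A_1)\le H(X_1|X_2)=H(Z|X_2)+H(X_1|X_2,Z)$, and symmetrically,

$$J_{0.098}\le F+0.098\big[H(X_1|X_2,Z)+H(X_2|X_1,Z)\big].$$

For $r\in(0,1/2]$, the bracket is at most $(a+b)\log\frac1r+2d\log\frac1{1-r}$. Adding $2c\log\frac{1-r}r\ge0$ bounds it by

$$B_r(m)=2m\log\tfrac1r+2(1-2m)\log\tfrac1{1-r}.$$

Together with Lemma 1, this gives, for $\omega\in[0,1]$ and $\kappa=0.43+0.5\omega$,

$$L\le0.15(1-\omega)+\kappa F+0.049\,\omega B_r(m)+0.14\sqrt{cd}+0.63G.\tag{11}$$

The replacement in Lemma 3 does not decrease the right side of (11), for any $\omega$ and $r$. We may therefore assume $a=b$. Put $e=a+b$. For $s\in(0,1)$ and $\eta>0$,

$$F\le2c\log\tfrac1s+e\log\tfrac1{1-s}-h(c),\qquad2\sqrt{cd}\le\eta c+d/\eta.$$

Also $0.63G=0.07c-0.14e+0.28d$, $2m=2c+e$, and $1-2m=d-c$. Substituting in (11) yields

$$L\le\gamma_c\,c+\max(\gamma_e,\gamma_d)(1-c)-\kappa h(c),\tag{12}$$

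where

$$\begin{aligned}\gamma_c&=0.15(1-\omega)+2\kappa\log\tfrac1s+0.07\eta+0.07+0.098\,\omega\log\tfrac{1-r}r,\\\gamma_e&=0.15(1-\omega)+\kappa\log\tfrac1{1-s}-0.14+0.049\,\omega\log\tfrac1r,\\\gamma_d&=0.15(1-\omega)+0.07/\eta+0.28+0.098\,\omega\log\tfrac1{1-r}.\end{aligned}$$

For fixed parameters, the right side of (12) is convex in $c$. On each interval of Table III, it therefore suffices to evaluate the two endpoints.

**Table III.** The last three columns are upper bounds. The value of $r$ is immaterial when $\omega=0$.

| Range of $c$ | $\omega$ | $s$ | $\eta$ | $r$ | $\gamma_c$ | $\max(\gamma_e,\gamma_d)$ | (12) at endpoints |
|---|---|---|---|---|---|---|---|
| [0, .015] | 1 | .126 | 14 | .03 | 7.101 | .2894 | .2894 |
| [.015, .08] | 1 | .232 | 4 | .2 | 4.467 | .3291 | .2867 |
| [.08, .15] | 1 | .313 | 2 | .5 | 3.327 | .413 | .2830 |
| [.15, .25] | .3 | .442 | 1.3 | .5 | 1.633 | .4683 | .2893 |
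| [.25, .35] | 0 | .546 | 1 | | 1.041 | .5 | .2878 |
| [.35, .45] | 0 | .616 | .4 | | .850 | .605 | .2892 |
| [.45, .54] | 0 | .676 | .25 | | .724 | .71 | .2896 |
| [.54, .65] | 0 | .738 | .17 | | .609 | .8418 | .2889 |
| [.65, .84] | 0 | .835 | .1 | | .451 | 1.13 | .2871 |
| [.84, 1] | 0 | .95 | .048 | | .288 | 1.889 | .2880 |

The intervals cover $[0,1]$, and every entry in the last column is below $0.29$. Hence $C_s^0\le0.29$. With Theorems 1 and 2, this proves (1). ∎
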